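# On the Interaction Order at Which Partition Functions of Energy-Based Sequence Models Become Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study log-linear sequence models whose features count scattered subsequences of length at most $k$, with rational coefficients in base 2. We show that their partition functions become uncomputable exactly at $k=3$. For $k\le2$ and any finite vocabulary, normalizability is decidable, and every finite partition function can be computed to any precision. This includes critical models, whose length distributions can have tail exponents exponentially small in the vocabulary size. For $k=3$, over one fixed vocabulary and with fixed three-way coefficients, every positive left-computable real is a partition function, and normalizability is $\Sigma^0_2$-complete. For one such model, importance sampling has infinite variance under every computable proposal of full support.

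## 1 Introduction

An energy-based model (EBM) of sequences gives each string $x$ a weight $\tilde p(x)$. Turning weights into probabilities requires the **partition function** $Z=\sum_x\tilde p(x)$, a sum over strings of all lengths. Lin & McCarthy (2022) showed that $Z$ cannot be computed or approximated in any family that expresses all polynomial-time weight functions. Their example is a Transformer that checks the trace of a Turing machine.

They offer three palliatives: finite support, domination by an autoregressive model, and low treewidth. They also ask how small a network must be to escape the problem, and whether less restrictive remedies exist.

We find the exact boundary for a classical measure of expressiveness, the number of positions that interact in one term of the energy. Our models have no hidden layers. Their energy is linear in counts of scattered subsequences.

- **Three-way interactions are as bad as arbitrary programs.** One finite-dimensional family attains every partition function value that polynomial-time weights can attain (Theorem 2).
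- **Pairwise interactions are always safe.** An algorithm decides whether $Z$ is finite and, if so, bounds the error of truncating the sum (Theorem 3). These models are globally normalized, have infinite support, and may couple every pair of positions.

The difficulty on both sides is the total weight of *almost* optimal strings. At order three, we must keep faulty traces from outweighing correct ones without a network to reject them. At order two, we must rule out hidden mass even when energy and entropy cancel exactly.

After definitions in §2, we give the negative results in §§3–4 and the positive result in §5. We discuss earlier work in §6. Longer proofs are sketched in the main text and given in full in Appendices B–D.

## 2 Background

### 2.1 Subsequence models

Let $V$ be a vocabulary of $d$ letters. For strings $x$ and $\sigma$, let $|x|_\sigma$ be the number of occurrences of $\sigma$ in $x$ as a scattered subsequence. The empty string $\varnothing$ occurs once. A model of **order $k$** has rational parameters $\theta=(\theta_\sigma)_{|\sigma|\le k}$ and

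$$E_\theta(x)=\sum_{|\sigma|\le k}\theta_\sigma|x|_\sigma,\qquad \tilde p_\theta(x)=2^{-E_\theta(x)},\qquad Z_\theta=\sum_{x\in V^*}\tilde p_\theta(x).$$

It is **normalizable** if $Z_\theta<\infty$. At order two,

$$E_\theta(x)=\theta_\varnothing+\sum_t\theta_{x_t}+\sum_{s<t}\theta_{x_sx_t}.$$

A coupling may depend on which letter comes first, but not on the distance between the letters. For integer $\theta$, the weights are rational and computable in polynomial time. The model then lies in the class EC of Lin et al. (2021), taken over $V$.

Consider any count of $k$-tuples of positions, not necessarily distinct, subject to conditions on their letters and relative order. Grouping the tuples by their underlying set shows that this count is an integer combination of the $|x|_\sigma$ with $|\sigma|\le k$ (cf. Mateescu et al., 2004).

### 2.2 Computability

A real number is **computable** if an algorithm approximates it to any requested precision. It is **left-computable** if it is the limit of a computable nondecreasing sequence of rationals. Every finite sum of a computable sequence of nonnegative weights is left-computable. Some left-computable reals are uncomputable (Specker, 1949).

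We write $f_\iota:\mathbb N\to\mathbb N$ for the partial computable function with index $\iota$. We use two standard results (Soare, 1987). For every total computable $g$, some $\iota$ satisfies $f_\iota=f_{g(\iota)}$ (the recursion theorem). Finiteness of $\operatorname{dom}f_\iota$ is $\Sigma^0_2$-complete.

## 3 Three-way interactions already give pathological EBMs

**Theorem 1.** *There are a vocabulary, fixed integers $(\theta_\sigma)_{|\sigma|=3}$, and a constant $\bar\xi$ with the following property. Let $\Theta^\star$ be the family of integer order-three models with these three-way coefficients. From any index $\iota$ one can compute $\theta\in\Theta^\star$ with $\tilde p_\theta(\varnothing)=1$ and*

$$Z_\theta=\xi_\iota+\sum_{i\in\operatorname{dom}f_\iota}2^{-f_\iota(i)},$$

*where $1\le\xi_\iota\le\bar\xi$, and $\xi_\iota$ is computable uniformly in $\iota$.*

*Proof sketch.* We encode an $m$-step run of a counter machine by $m$ marker letters, separated by blocks of $m$ padding letters. Each padding letter pays the square of any error in the current state. A further, signed term makes a misplaced marker cost order $m$, and the squares dominate its negative part. Faulty strings are then too expensive for their number. ∎

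**Theorem 2.** *The finite values of $Z_\theta$ for $\theta\in\Theta^\star$ are exactly the positive left-computable reals. Normalizability in $\Theta^\star$ is $\Sigma^0_2$-complete.*

*Proof.* Finite values are positive and left-computable. Conversely, let $\alpha>0$ be left-computable, and choose an integer $j$ with $2^j\alpha>\bar\xi$. The number $2^j\alpha-\xi_\iota$ is positive and left-computable, uniformly in $\iota$. Approximate it from below by dyadic rationals, starting from 0, and write each increment as a finite sum of terms $2^{-n}$ with $n\in\mathbb N$. This gives a total computable $g$ with

$$\sum_i2^{-f_{g(\iota)}(i)}=2^j\alpha-\xi_\iota .$$

Choose $\iota$ with $f_\iota=f_{g(\iota)}$. Theorem 1 gives $Z_\theta=2^j\alpha$. Adding $j$ to $\theta_\varnothing$ gives $\alpha$.

Boundedness of the partial sums is a $\Sigma^0_2$ condition. For hardness, replace all values of $f_\iota$ by 0. Then $Z_\theta<\infty$ exactly when $\operatorname{dom}f_\iota$ is finite. ∎

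## 4 Randomized estimators fail at order three

**Corollary 1.** *Fix a rational $F>1$. No randomized algorithm, given any normalizable $\theta\in\Theta^\star$, approximates $Z_\theta$ within a factor $F$ with probability at least $2/3$. The same holds for the likelihood of the empty string.*

*Proof.* Fix an integer $B>F^2\bar\xi$. Given a Turing machine, let $f_\iota$ be zero on $\{1,\dots,B\}$ if it halts, and undefined in all other cases. Then $Z_\theta>B$ if it halts, and $Z_\theta\le\bar\xi$ otherwise. Enumerate the algorithm's halting computations until the outputs on one side of $F\bar\xi$ have probability above $1/2$. This decides halting. The likelihood of the empty string is $1/Z_\theta$. ∎

Lin & McCarthy's single pathological model has $Z\in\{1,2\}$, with the value independent of ZFC. Their Theorems 5 and 6 conclude that no proposal is *provably* good. At order three, a good computable proposal may not exist at all.

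**Corollary 2.** *There is a normalizable $\theta\in\Theta^\star$ such that every computable probability distribution $q$ with full support on $V^*$ has $\sum_x\tilde p_\theta(x)^2/q(x)=\infty$. Thus importance sampling has infinite variance, and no multiple of $q$ is a rejection-sampling envelope.*

*Proof.* By Theorem 2, choose $Z_\theta$ uncomputable. If the sum were at most an integer $B$, Cauchy–Schwarz would give

$$\sum_{|x|>N}\tilde p_\theta(x)\le\sqrt{B\Big(1-\sum_{|x|\le N}q(x)\Big)}.$$

This bound is computable and tends to zero, so $Z_\theta$ would be computable. An envelope $\tilde p_\theta\le Bq$ would bound the sum by $BZ_\theta$. ∎

## 5 Pairwise interactions are a palliative alternative

**Theorem 3.** *There is an algorithm that, given any finite vocabulary and any rational order-two model $\theta$, decides whether $Z_\theta<\infty$. If so, it outputs positive rationals $C,\epsilon$ such that*

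$$\sum_{|x|>N}\tilde p_\theta(x)\le CN^{-\epsilon}\qquad\text{for all }N\ge1 .$$

*In particular, $Z_\theta$ is computable uniformly in normalizable $\theta$.*

*Proof sketch.* A string whose quadratic energy is at most $r^2$ becomes one of finitely many shapes after $O(r)$ deletions. For each shape, three decidable conditions are necessary for convergence. Together they bound the total non-quadratic weight of these strings by $e^{O(r\log r)}$, which the quadratic penalty overcomes. ∎

Held-out log-likelihoods can therefore be computed to any precision. Among finitely many normalizable order-two models, one can select a model whose held-out log-likelihood is within any given positive tolerance of the best.

The exponent in Theorem 3 cannot be made uniform.

**Proposition 1.** *For each $k\ge1$, there is a normalizable integer order-two model on $2k+4$ letters and a constant $c>0$ such that $\sum_{|x|>N}\tilde p_\theta(x)\ge cN^{-2^{-k}}$ for all $N\ge1$.*

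*Proof sketch.* Chain $k$ random walks, tying the endpoint of each to the length of the next. Each link halves the decay exponent. ∎

## 6 Related work

The closest work is Lin & McCarthy (2022), which builds on Lin et al. (2021). Chen et al. (2018) prove undecidability results for recurrent language models. Sälzer et al. (2025) and Yang et al. (2026) do so for Transformers that count, using Hilbert's tenth problem. For unrestricted EC weights, an uncomputable value of $Z$ follows easily from Specker's construction. Our contribution is that order three suffices and order two does not.

Subsequence counts are familiar from string kernels (Lodhi et al., 2002), and globally normalized log-linear models from whole-sentence language modeling (Rosenfeld et al., 2001). Seki (2012) showed that inequalities between subsequence counts are undecidable. His Diophantine encoding does not control the total weight of solutions.

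Colcombet et al. (2019) decide half-space reachability in Heisenberg groups, which is closely related to minimizing an order-two energy. The idea of gathering equal letters, which we use in §C.1, appears there. Theorem 3 concerns the sum over all strings, so it must also account for entropy.

Our use of semialgebraic volumes is in the spirit of Yoshinaga's (2008) proof that periods are computable. Dyadic exponents like those of Proposition 1 also occur for context-free grammars (Banderier & Drmota, 2015). The majority argument in Corollary 1 goes back to de Leeuw et al. (1956).

## 7 Conclusion and future work

For subsequence models, computability of the partition function ends between pairwise and three-way interactions. The positive result gives no useful running time, and the negative result uses a large vocabulary. We leave open the smallest vocabulary for Theorem 2, and whether Theorem 3 survives the addition of $n$-gram or finite-state factors.

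## References

- C. Banderier and M. Drmota. Formulae and asymptotics for coefficients of algebraic functions. *Combin. Probab. Comput.*, 2015.
- S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- Y. Chen, S. Gilroy, A. Maletti, J. May, and K. Knight. Recurrent neural networks as weighted language recognizers. *NAACL*, 2018.
- T. Colcombet, J. Ouaknine, P. Semukhin, and J. Worrell. On reachability problems for low-dimensional matrix semigroups. arXiv:1902.09597, 2019.
- K. de Leeuw, E. Moore, C. Shannon, and N. Shapiro. Computability by probabilistic machines. *Automata Studies*, 1956.
- C.-C. Lin, A. Jaech, X. Li, M. Gormley, and J. Eisner. Limitations of autoregressive models and their alternatives. *NAACL*, 2021.
- C.-C. Lin and A. D. McCarthy. On the uncomputability of partition functions in energy-based sequence models. *ICLR*, 2022.
- H. Lodhi, C. Saunders, J. Shawe-Taylor, N. Cristianini, and C. Watkins. Text classification using string kernels. *JMLR*, 2002.
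- A. Mateescu, A. Salomaa, and S. Yu. Subword histories and Parikh matrices. *JCSS*, 2004.
- M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
- R. Rosenfeld, S. Chen, and X. Zhu. Whole-sentence exponential language models. *Computer Speech & Language*, 2001.
- M. Sälzer, C. Köcher, A. Kozachinskiy, G. Zetzsche, and A. W. Lin. The counting power of Transformers. arXiv:2505.11199, 2025.
- S. Seki. Absoluteness of subword inequality is undecidable. *Theoret. Comput. Sci.*, 2012. arXiv:1108.2758.
- R. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
- E. Specker. Nicht konstruktiv beweisbare Sätze der Analysis. *J. Symbolic Logic*, 1949.
- A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, and A. W. Lin. Length generalization bounds for Transformers. arXiv:2603.02238, 2026.
- M. Yoshinaga. Periods and elementary real numbers. arXiv:0805.0349, 2008.

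## A Summary of results

| | Order at most two, any vocabulary | Order three, family $\Theta^\star$ |
|---|---|---|
| Normalizability | decidable | $\Sigma^0_2$-complete |
| Finite values of $Z$ | uniformly computable | all positive left-computable reals |
| Truncation error | at most $CN^{-\epsilon}$, with $C,\epsilon$ computable | may have no computable bound tending to 0 |

## B Proof of Theorem 1

### B.1 Counter graphs

A **counter graph** is a finite directed graph with vertex set $U$, a source $v_{\rm in}$ without incoming edges, and a sink $v_{\rm out}$ without outgoing edges. It acts on a vector $R$ of integer counters. Each inner vertex adds a fixed vector to $R$ and has a **charge** in $\{0,1\}$. Each edge $e$ tests that the counters in a set $T_e$ are zero. A **run** is a walk from source to sink that passes all its tests.

**Lemma 1.** *There is a fixed counter graph with the following property. From $\iota$ one can compute initial counters $R_0$ whose runs correspond bijectively to the elements $i\in\operatorname{dom}f_\iota$, with total charge $f_\iota(i)$. The underlying undirected graph is simple and bipartite, with no cycle shorter than six.*

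*Proof.* Take a deterministic universal counter machine (Minsky, 1967), with the program stored in a counter. Precede it by a loop that increments the input any number of times. Follow it by a loop that decrements the output at charge 1 and may exit only at zero.

We implement a branch "$R_j>0$; decrement $R_j$" using only zero tests. First decrement $R_j$. Then repeatedly move a unit from $R_j$ to a spare counter, exiting only when $R_j=0$. Finally move units back, exiting only when the spare counter is zero. If $R_j$ was positive, there is exactly one way through. If it was zero, there is none.

Last, subdivide each edge into six edges, using vertices with no update or charge. ∎

Fix a proper coloring $\operatorname{col}:U\to\{0,1\}$ with $\operatorname{col}(v_{\rm in})=0$. All constants in this appendix depend only on the graph.

### B.2 The energy

The vocabulary has one **pad** for each edge and one **marker** for each inner vertex. For an arbitrary string $x$, let $m$ be its total number of markers. Read $x$ from left to right with state $(y,\nu,R)$, where $y\in\mathbb Z^U$ and $\nu\in\mathbb Z$. The initial state is $(m\mathbf 1_{v_{\rm in}},0,R_0)$.

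- A pad $e=(v,v')$ costs
$$\sum_{u\ne v,v'}y_u^2+(\nu-\operatorname{col}(v))^2+\sum_{j\in T_e}R_j^2 .$$
It then adds $\mathbf 1_{v'}-\mathbf 1_v$ to $y$.
- A marker $v$ costs $\|y-m\mathbf 1_v\|^2$. It then adds $2\operatorname{col}(v)-1$ to $\nu$ and applies its counter update.
- The end of the string costs $(m+1)\|y-m\mathbf 1_{v_{\rm out}}\|^2$.

Let $S(x)$ be the total cost. The coordinates of $y$ always sum to $m$, but they may be negative.

At each marker $v$, consider the numbers $y_u$ with $u\ne v$. Let $L^+$ and $L^-$ be the sums of their positive and negative parts over all markers, and let $L=L^+-L^-$.

**Lemma 2.** *There is an integer $A$ such that $mL^-\le AS$ for every string.*

*Proof.* If $m<16$, each marker's contribution to $mL^-$ is at most 16 times its cost. Assume $m\ge16$. Call a marker $v$ **near** if $\|y-m\mathbf 1_v\|_\infty\le m/4$. Any other marker contributes at most $4|U|$ times its cost.

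A **visit** to an inner vertex $v$ is a maximal interval of states with $y_v>m/2$, together with the letters read in those states. Each near marker $v$ lies in a visit to $v$. Each state lies in at most $|U|$ visits.

Fix a visit to $v$ containing $k\ge1$ near markers $v$. Let $-s$ be the smallest coordinate seen at these markers, attained by $y_u$ at position $t$. We may assume $s\ge1$, so $u\ne v$. These markers contribute at most

$$|U|mks\le|U|m\big(2s^2+(k-1)^2\big).$$

Note that $k,s\le m$. If the visit includes the final state, the end cost is at least $m^3/4$, which suffices. Otherwise, we bound $ms^2$ and $m(k-1)^2$ by constant multiples of the visit's cost.

The coordinate $y_v$ starts at zero and moves by at most one per letter. So the visit has at least $m/8$ pads entering $v$ before its first near marker, and at least $m/8$ pads leaving $v$ after its last.

Call a letter of the visit **remote** if it is a marker other than $v$ or a pad not incident to $v$. Each remote letter costs at least $m^2/4$. Let $g$ be their number.

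*Bounding $ms^2$.* If $g\ge s/2$, the remote letters cost at least $ms^2/8$. Suppose $g<s/2$.

- If $(v,u)$ is not an edge, only remote letters can increase $y_u$. So $y_u\le-s/2$ from position $t$ to the end of the visit. Each of the leaving pads above costs at least $s^2/4$.
- If $(v,u)$ is an edge, then $(u,v)$ is not, and only remote letters can decrease $y_u$. So $y_u\le-s/2$ from the start of the visit to $t$. Each of the entering pads above costs at least $s^2/4$.

In all cases the visit costs at least $ms^2/32$.

*Bounding $m(k-1)^2$.* If $g\ge(k-1)/2$, the remote letters cost at least $m(k-1)^2/8$. Otherwise, form at least $m/8$ disjoint pairs of an entering and a leaving pad. Between the two pads of a pair, $\nu$ moves at least $k-g$ in the direction $2\operatorname{col}(v)-1$. The value that the pads test for moves by 1 in that direction. So the two residuals differ by at least $(k-1)/2$, and their squares sum to at least $(k-1)^2/8$. The visit costs at least $m(k-1)^2/64$.

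Summing over visits proves the lemma. ∎

Define $H=(2A+1)S+mL$. By Lemma 2,

$$H\ge S+m(L^++L^-).\tag{1}$$

The state is affine in $m$ and the prefix letter counts. Hence $H$ is an integer combination of counts of tuples of at most three positions, and by §2.1 it has order three. The vector $R_0$ enters only terms involving at most two positions.

### B.3 Faulty strings are expensive and few

A run with inner vertices $v_1,\dots,v_m$ and edges $e_0,\dots,e_m$ has the **trace** $e_0^m v_1e_1^m\cdots v_me_m^m$. Every trace has $H=0$. All other strings are **faulty**.

**Lemma 3.** *Every faulty string satisfies $S+m\le(1+16|U|)H$.*

*Proof.* Since $H\ge S$, it suffices to show that $H<m/(16|U|)$ forces $x$ to be a trace. This inequality implies $m\ge1$. By (1) and integrality, every marker $v$ is read at $y=m\mathbf 1_v$, and the final value of $y$ is $m\mathbf 1_{v_{\rm out}}$.

Let $v_1,\dots,v_m$ be the markers, and put $v_0=v_{\rm in}$ and $v_{m+1}=v_{\rm out}$. The pads in the segment between $v_j$ and $v_{j+1}$ form an integer flow. Decompose it into simple cycles and $m$ simple paths from $v_j$ to $v_{j+1}$, with no paths if $v_j=v_{j+1}$.

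Call a piece **long** if it has at least two edges. A long piece has edges with tails of both colors, and $\nu$ is constant on the segment. So it contains a pad of positive cost. Hence there are fewer than $m/(16|U|)$ long pieces, containing fewer than $m/16$ pads in total.

Only these pads change coordinates outside $\{v_j,v_{j+1}\}$. Throughout the segment, therefore, one of $y_{v_j},y_{v_{j+1}}$ exceeds $m/3$. A pad incident to neither vertex would cost more than $m^2/9>H$, so there is no such pad.

But any long piece would contain one. A cycle has at least six edges, and two vertices touch at most four of them. If there is a long path, then another of the $m$ paths is a single edge. The long path then has at least five edges, and its second edge avoids both endpoints.

So each segment is either $(v_j,v_{j+1})^m$, or is empty with $v_j=v_{j+1}$. In a nonempty segment, the tests of $\nu$ and $R$ all pass, since a failure would cost at least $m$. The first and last segments are nonempty, because the source and sink are not markers. Between consecutive nonempty segments stand copies of one marker, and the two tests of $\nu$ force exactly one copy. Thus $x$ is a trace. ∎

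**Lemma 4.** *There is a constant $C$ such that, for each integer $s\ge1$, at most $C^s$ strings have $S+m\le s$. They can be listed from $s$ and $R_0$.*

*Proof.* Split the string into **tokens**: single markers, and maximal blocks of one repeated pad. At most $s$ tokens are markers or have positive cost.

Between adjacent zero-cost blocks, $y$ is supported on the common endpoints of two distinct edges. So it equals $m\mathbf 1_v$ for some $v$. Suppose four consecutive tokens were zero-cost blocks. Each of the middle two would move $y$ between two such states. Then $m>0$, and the head of the second edge is the tail of the third. These two edges test the same $\nu$ against different colors, a contradiction. Hence there are at most $s+3(s+1)\le7s$ tokens.

For each block $(v,v')$, record one integer from the state just after it.

- If a pad follows, record $y_u$, where $u$ is the first of $v,v'$ not incident to that pad.
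- If a marker $u$ follows, record the $v$-coordinate of $y-m\mathbf 1_u$. At the end of the string, do the same with $u=v_{\rm out}$.

The token letters determine $m$. The recorded integers then determine the block lengths from left to right. Their squares sum to at most $S\le s$. There are only exponentially many such descriptions, and we can decode and check each one. ∎

*Proof of Theorem 1.* Let $E_\theta(x)$ be $KH(x)$ plus the total charge of the markers of $x$. Choose the integer $K$ so that $2^{K/(1+16|U|)}\ge2C$, with $C$ from Lemma 4. The three-way coefficients do not depend on $\iota$.

By Lemma 1, the traces contribute $\sum_i2^{-f_\iota(i)}$. By Lemmas 3 and 4, the faulty strings with $S+m=s$ contribute at most $C^{s+1}(2C)^{-s}=C2^{-s}$, and this contribution can be computed exactly. So their total $\xi_\iota$ is uniformly computable and at most $2C$. The empty string is faulty and has weight 1. ∎

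## C Proof of Theorem 3

We use the following standard facts. For the first two, see Basu et al. (2006).

- **(F1)** First-order statements about the ordered field of reals with algebraic constants are decidable. In a nonempty set defined by such a formula, one can compute an algebraic point.
- **(F2)** A nonnegative semialgebraic function on $[1,\infty)$ is eventually zero, or is asymptotic to $\alpha R^\eta$ with $\alpha>0$ and $\eta$ rational.
- **(F3)** (Stiemke's lemma.) A rational symmetric matrix $M$ has a strictly positive kernel vector, or there is a rational $\mu$ with $M\mu\ge0$ and $M\mu\ne0$.

Below, $C$ and $c$ denote positive constants computable from $\theta$. They may change from line to line.

### C.1 The quadratic part

We may assume $\theta_\varnothing=0$. Choose a rational $\beta>0$ such that all $J(a,b)=\theta_{ab}/\beta$ are integers. For a real vector $\mu$ indexed by the positions of $x$, let

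$$Q_x(\mu)=\sum_{s<t}J(x_s,x_t)\mu_s\mu_t+\tfrac12\sum_tJ(x_t,x_t)\mu_t^2,\qquad Q(x)=Q_x(\mathbf 1).$$

Put $z_a=2^{\theta_{aa}/2-\theta_a}$, an algebraic number, and $z(x)=\prod_tz_{x_t}$. Then

$$\tilde p_\theta(x)=2^{-\beta Q(x)}z(x).$$

Our first condition is:

**(C0)** $Q_x(\mu)\ge0$ for all $x$ and all $\mu\ge0$.

If (C0) fails, it fails for an integer $\mu$. Repeating each letter $x_t$ exactly $j\mu_t$ times gives a string with $Q=j^2Q_x(\mu)$ and length $O(j)$. These weights are unbounded, so $Z_\theta=\infty$.

Condition (C0) is decidable. If $x_s=x_t$, then $Q_x$ is affine along the direction $\mathbf 1_s-\mathbf 1_t$. So we can move all the mass of these two positions to one of them without increasing $Q_x$. It therefore suffices to check strings without repeated letters, which (F1) does.

Assume (C0) from now on. Let

$$g_t=\sum_{s\le t}J(x_s,x_t)+\sum_{s>t}J(x_t,x_s).$$

Expanding $Q_x(\mathbf 1\pm\delta)\ge0$ gives

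$$\Big|\sum_tg_t\delta_t\Big|\le Q(x)+Q_x(\delta)\qquad\text{whenever }\|\delta\|_\infty\le1.\tag{2}$$

Say that $a$ and $b$ **commute** if $J(a,b)=J(b,a)$. Put $B=1+\max|J|$. If $a,b$ do not commute and $x$ has the subsequence $a^jb^ha^j$, then

$$jh\le Q(x)+Bh^2.\tag{3}$$

To see this, let $\delta$ be $1$ on the first $j$ letters of the subsequence, $-1$ on the last $j$, a common sign on the $b$'s, and zero elsewhere. The $a$–$a$ terms cancel. One choice of sign gives $Q_x(\delta)\le-jh+Bh^2$, and (2) applies.

### C.2 Low-energy strings have few shapes

Let $S_1,\dots,S_\ell$ be nonempty sets, each consisting of pairwise commuting letters. Define a symmetric matrix $M$, indexed by pairs $(i,a)$ with $a\in S_i$, by

$$M_{(i,a),(j,b)}=J(a,b)\qquad(i\le j).$$

The list is a **shape** if $1\le\ell\le2d+1$, if $S_i\not\subseteq S_{i-1}$ for $i\ge2$, and if $\ker M$ contains a strictly positive vector. There are finitely many shapes, and we can list them.

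A **skeleton** is a list of blocks $x^{(i)}\in S_i^*$. Let $n_{i,a}$ count the $a$'s in block $i$, and let $N_i(n)=\sum_an_{i,a}$. The concatenation of the blocks has $Q=\frac12n^\top Mn$.

Call $(i,b)$ a **free pair** if $b\notin S_i$ commutes with every letter of $S_i$. For such a pair, define

$$\gamma_{i,b}(n)=\sum_{j\le i}\sum_an_{j,a}J(a,b)+\sum_{j>i}\sum_an_{j,a}J(b,a).$$

Inserting $h$ copies of $b$ anywhere in block $i$ increases $Q$ by

$$h\gamma_{i,b}(n)+\tfrac12h^2J(b,b).\tag{4}$$

Block $i$ has $N_i+1$ gaps. A gap is **$\rho$-open** if either:

- (a) some free pair $(i,b)$ has $\gamma_{i,b}(n)\le\rho^2$; or
- (b) for some $a\in S_i$, fewer than $\rho^2$ of the block's $a$'s lie on one side of the gap.

**Lemma 5.** *One can compute an integer $C_1$ with the following property. Let $r\ge1$ be an integer, let $\rho=C_1r$, and suppose $Q(x)\le r^2$. Then either $|x|\le\rho$, or $x$ arises from a skeleton of some shape, with $\|Mn\|\le\rho$, by inserting at most $\rho$ letters into $\rho$-open gaps.*

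*Proof.* We mark positions of $x$ as discarded, without changing $x$ or the $g_t$.

*Separating letters.* Let $j=(B+2)r$. Discard the first $2j$ and last $2j$ occurrences of each letter. Then discard entirely each letter with fewer than $r$ survivors. The **span** of a remaining letter is the interval from its first survivor to its last.

Noncommuting letters $a,b$ have disjoint spans. Otherwise both occur at least $2j$ times on each side of some position. If, say, the $j$-th $a$ precedes the $j$-th $b$, then $x$ contains $a^jb^ra^j$. This contradicts (3).

*Finding a positive kernel vector.* Define a symmetric matrix $M'$ on the remaining letters by setting $M'_{ab}=J(a,b)$ when $a,b$ commute or the span of $a$ comes first. Let $k$ be the vector of survivor counts. At each surviving occurrence $t$ of $a$, we have $|g_t-(M'k)_a|\le Cr$. Apply (2) to the indicator of $r$ such occurrences. This gives $\|M'k\|\le Cr$.

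If $M'$ has no strictly positive kernel vector, take $\mu$ from (F3). Then

$$(M'\mu)\cdot k=\mu\cdot M'k\le Cr,$$

so some letter has at most $Cr$ survivors. Discard it. The bound $\|M'k\|\le Cr$ persists for the smaller matrix, with a larger $C$. After at most $d$ rounds, either nothing survives and $|x|\le Cr$, or $M'$ has a strictly positive kernel vector. Only finitely many matrices can occur, so the constants are computable.

*Forming blocks.* Cut $x$ at the ends of the remaining spans. Label each of the at most $2d+1$ factors by the set of letters whose spans contain it. Whenever one of two adjacent labels contains the other, merge the factors and keep the larger label. Let $S_1,\dots,S_\ell$ be the final labels.

From factor $i$, delete the letters outside $S_i$. Only discarded positions are deleted, so there are at most $Cr$ deletions. Let $n$ be the counts of the resulting skeleton.

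Noncommuting letters appear in the labels in the order of their spans. Hence $M_{(i,a),(i',b)}=M'_{ab}$. Splitting each coordinate of a positive kernel vector of $M'$ among the blocks containing that letter gives one for $M$. So the labels form a shape. The letter totals of $n$ differ from $k$ by at most $Cr$, so $\|Mn\|\le Cr$.

*Locating the deleted letters.* Suppose $b$ was deleted at position $t$ of factor $i$. If $(i,b)$ is free, then (2) with $\delta=\mathbf 1_t$ gives

$$\gamma_{i,b}(n)\le g_t+Cr\le Cr^2.$$

Otherwise $b$ fails to commute with some $a\in S_i$. By (3) with $h=1$, at most $r^2+B$ copies of $a$ lie on one side of $t$. For large $C_1$, the gap is $\rho$-open in both cases. ∎

### C.3 Three decidable conditions on a shape

Fix a shape. Let $W=\ker M$, let $\omega=\dim W$, and let $W_+$ be the nonnegative part of $W$. We use two rounding facts.

- **(R1)** If $n\ge0$ and $\|Mn\|\le\rho$ with $\rho\ge1$, then some unit ball of $W$ lies inside $W_+$ and within distance $C\rho$ of $n$.
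- **(R2)** Every $u\in W_+$ is within distance $C$ of an integer point of $W$ whose coordinates are all at least 1.

For these, project onto $W$ or round to its integer lattice, respectively. Then add a multiple of a positive integer kernel vector.

The total $z$-weight of the skeletons with counts $n$ is

$$w(n)=\prod_i\Big(N_i!\prod_{a\in S_i}\frac{z_a^{n_{i,a}}}{n_{i,a}!}\Big).$$

**(C1)** There is a positive vector $\zeta$ such that $\sum_a\zeta_{i,a}\le1$ for all $i$, and $(\ln(\zeta_{i,a}/z_a))_{i,a}$ is orthogonal to $W$.

Orthogonality to an integer basis of $W$ is a system of monomial equations. So (F1) decides (C1) and, if it holds, finds an algebraic $\zeta$. Fix that $\zeta$. For real $u\ge0$ with blocks $u_i$, define

$$D(u)=\sum_i\frac{\|u_i-N_i(u)\zeta_i\|^2}{1+N_i(u)},\qquad \pi(u)=\prod_i(1+N_i(u))^{-(|S_i|-1)/2},$$

and let $\mathcal K=\{u\in W_+:D(u)\le1\}$.

The function $D$ is convex, vanishes at 0, and has gradient bounded by $C$ on the orthant. In particular,

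$$u\in W_+,\quad\tau\ge\max(1,D(u))\quad\Longrightarrow\quad u/\tau\in\mathcal K.\tag{5}$$

The remaining conditions are:

**(C2)** For each free pair $(i,b)$, the function $N_i$ is bounded on $\{u\in\mathcal K:\gamma_{i,b}(u)\le1\}$.

**(C3)** $\int_{\mathcal K}\pi<\infty$, with respect to Lebesgue measure on $W$.

By (F1), we can decide (C2) and compute the bounds when they exist.

**Lemma 6.** *Condition (C3) is decidable. If it holds, one can compute a rational $\epsilon\in(0,1]$ and, for any given rational $c>0$, a finite upper bound on*

$$\int_{W_+}\pi(u)(1+\|u\|)^\epsilon e^{-cD(u)}\,du .$$

*Proof.* For $t\in[1,\infty)^\ell$, let

$$\mathcal K_t=\{u\in\mathcal K:t_i\le1+N_i(u)\le2t_i\text{ for all }i\}.$$

This set is compact and convex. Let $v(t)$ be the largest volume of an $\omega$-simplex in it, or 0 if there is none. Then

$$v(t)\le\operatorname{vol}\mathcal K_t\le\omega^\omega v(t).$$

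Indeed, relative to a largest simplex, every point of $\mathcal K_t$ has all barycentric coordinates at most 1.

So $\int_{\mathcal K_t}\pi$ is within computable constant factors of

$$\psi(t)=v(t)\prod_it_i^{-(|S_i|-1)/2}.$$

The function $\psi$ is semialgebraic, with an explicit defining formula, and is bounded on bounded sets. Use (F1) to decide whether $\psi(t)\to0$ as $\|t\|_\infty\to\infty$. If it does not, (C3) fails.

If it does, apply (F2) to $\sup_{\|t\|_\infty\ge R}\psi(t)$. This gives rationals $C$ and $\epsilon\in(0,1]$ with $\psi(t)\le C\|t\|_\infty^{-2\epsilon}$ for all $t$. We find them by searching with (F1). Summing over those $t$ whose coordinates are powers of two gives

$$\int_{\mathcal K}\pi(u)(1+\|u\|)^\epsilon\,du\le C.$$

In particular, (C3) holds.

Finally, $\pi(\tau u)\le\pi(u)$ for $\tau\ge1$. By (5), the same integral over $\{u\in W_+:D(u)\le\tau\}$ is at most $C\tau^{\omega+1}$. Multiply by $e^{-c(\tau-1)}$ and sum over integers $\tau\ge1$. ∎

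**Lemma 7.** *Assume (C1). For every integer vector $n\ge0$,*

$$1+N_i\le C(1+D(n))(1+n_{i,a}),\tag{6}$$

$$c\,e^{-C\|Mn\|}\pi(n)e^{-CD(n)}\le w(n)\le Ce^{C\|Mn\|}\pi(n)e^{-cD(n)}.\tag{7}$$

*Proof.* Either $n_{i,a}\ge N_i\zeta_{i,a}/2$ or $D(n)\ge cN_i$. This proves (6).

Since $\ln(\zeta/z)$ lies in the image of $M$, replacing $z$ by $\zeta$ changes $w(n)$ by a factor between $e^{-C\|Mn\|}$ and $e^{C\|Mn\|}$. After this replacement, consider a block with $N_i\ge1$ and put $f=n_i/N_i$. By Stirling's formula, its factor is within constant factors of

$$\frac{\sqrt{1+N_i}}{\prod_a\sqrt{1+n_{i,a}}}\exp\Big(-N_i\sum_af_a\ln\frac{f_a}{\zeta_{i,a}}\Big).$$

The sum is a relative entropy, once we give any missing mass of $\zeta_i$ to a dummy letter. By Pinsker's inequality and the $\chi^2$ upper bound, it lies between $c\|f-\zeta_i\|^2$ and $C\|f-\zeta_i\|^2$. So $N_i$ times the sum is comparable to the $i$-th term of $D(n)$.

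By (6), the product of the prefactors lies between $\pi(n)$ and $C(1+D(n))^C\pi(n)$. Decreasing $c$ absorbs the polynomial in $D(n)$. ∎

### C.4 The conditions are necessary

**Lemma 8.** *If $Z_\theta<\infty$, every shape satisfies (C1), (C2) and (C3).*

*Proof.* A string $x$ is the concatenation of at most $(1+|x|)^\ell$ lists of $\ell$ blocks. Skeletons with counts in $W$ have $Q=0$.

*(C1).* On the orthant, let

$$\Phi(u)=\sum_{i,a}u_{i,a}\ln\frac{z_aN_i(u)}{u_{i,a}},$$

where terms with $u_{i,a}=0$ are zero. This function is continuous, concave and positively homogeneous. If it is positive somewhere on $W_+$, it is positive at an integer point $u\in W_+$. Then $w(ju)$ grows exponentially in $j$, by Stirling's formula, and $Z_\theta=\infty$. So $\Phi\le0$ on $W_+$.

On the image of $M$, define

$$\phi(v)=\sup\{\Phi(u):u\ge0,\ Mu=v\}.$$

Every such $v$ is feasible, because $W$ contains a positive vector. Also $\phi$ is concave and $\phi(0)=0$, so $\phi$ is finite everywhere. A supergradient $\mu$ at 0 gives $\Phi(u)\le u\cdot M\mu$ for all $u\ge0$.

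Set $\zeta_{i,a}=z_ae^{-(M\mu)_{i,a}}$ and $\sigma_i=\sum_a\zeta_{i,a}$. Take $u=\zeta$ on block $i$ and zero elsewhere. The inequality becomes $\sigma_i\ln\sigma_i\le0$, so $\sigma_i\le1$.

*(C2).* Suppose it fails for $(i,b)$. Apply (F2) to the maximum of $N_i$ over the part of the set where $\|u\|\le R$, and then apply (R2). For some $\eta>0$ and all large $R$, we obtain an integer $n\in W_+$ with

$$\|n\|\le2R,\qquad N_i(n)\ge R^\eta,\qquad D(n)\le C,\qquad\gamma_{i,b}(n)\le C.$$

By (7), $w(n)\ge R^{-C}$.

Fix $h$, and insert $b$ into $h$ distinct gaps of block $i$. Different choices of skeleton and gaps give different lists of blocks, because $b\notin S_i$. By (4), the resulting values of $Q$ are bounded above independently of $R$. Hence

$$Z_\theta\ge c_hR^{\eta h-C-\ell}$$

for large $R$, where $c_h>0$ and $C$ does not depend on $h$. For large $h$, this is unbounded in $R$.

*(C3).* Suppose it fails. By (R2), $\sum\pi(n)$ diverges over the integer points $n\in W$ with $D(n)\le C$ and all coordinates at least 1. By (7), so does $\sum w(n)$.

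For $i\ge2$, choose $b_i\in S_i\setminus S_{i-1}$. Keep only the skeletons in which each such block $i$ starts with $b_i$. By (6), they form a fraction $\prod_{i\ge2}n_{i,b_i}/N_i\ge c$ of the skeletons with counts $n$. Their concatenations are all distinct, since the blocks can be recovered greedily. Thus $Z_\theta=\infty$. ∎

### C.5 The conditions give an effective tail bound

**Lemma 9.** *Suppose (C0) holds and every shape satisfies (C1)–(C3). Let $\epsilon$ be the least exponent supplied by Lemma 6, or 1 if there are no shapes. For all integers $r\ge1$,*

$$\sum_{x:\,Q(x)\le r^2}z(x)(1+|x|)^\epsilon\le(Cr)^{Cr}.$$

*Proof.* Apply Lemma 5. Strings of length at most $\rho$ contribute at most $C^\rho$. For the others, fix a shape and counts $n$ with $\|Mn\|\le\rho$. Let $G$ be the number of $\rho$-open gaps in a uniformly random skeleton with these counts. We claim that

$$(\mathbb E\,G^\rho)^{1/\rho}\le C\rho^2(1+D(n)).\tag{8}$$

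Suppose block $i$ has gaps of type (a), through the free pair $(i,b)$. By (R1), choose $u\in W_+$ within $C\rho$ of $n$. Both $D(u)$ and $\gamma_{i,b}(u)$ are at most $\tau=C\rho^2(1+D(n))$. By (5) and (C2), $N_i(u)\le C\tau$. So the whole block has at most $C\rho^2(1+D(n))$ gaps.

For type (b), put $j=\rho^2$. Let $P$ be the number of gaps of block $i$ with fewer than $j$ copies of $a$ to their left. If $j\le n_{i,a}$, then $P$ is the position of the $j$-th element of a uniformly random $n_{i,a}$-subset of $\{1,\dots,N_i\}$. Vandermonde's identity gives

$$\mathbb E\,[P(P+1)\cdots(P+\rho-1)]=\prod_{h=0}^{\rho-1}\frac{(j+h)(N_i+1+h)}{n_{i,a}+1+h}.$$

Hence

$$(\mathbb EP^\rho)^{1/\rho}\le(j+\rho)\frac{N_i+1}{n_{i,a}+1}.$$

This also holds if $j>n_{i,a}$, when $P=N_i+1$. The right side of a gap is symmetric. Now (6) and Minkowski's inequality give (8).

A skeleton yields at most $(1+dG)^\rho$ strings, and the insertions multiply its $z$-weight by at most $C^\rho$. Combine (7), (8), and the bound $(1+D)^\rho e^{-cD/2}\le(C\rho)^\rho$. After decreasing $c$, the shape contributes at most

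$$(C\rho)^{3\rho}\sum_{n\ge0:\ \|Mn\|\le\rho}\pi(n)(1+\|n\|)^\epsilon e^{-cD(n)}.$$

Assign to each $n$ the unit ball from (R1). Since $D$ is Lipschitz, the summand at $n$ is at most $C^\rho$ times the same function at any point of that ball. Each point of $W_+$ lies in at most $(C\rho)^C$ of the balls. So the sum is at most $C^\rho$ times the integral in Lemma 6. Summing over the finitely many shapes finishes the proof. ∎

*Proof of Theorem 3.* Test (C0), and then test (C1), (C2) and (C3) for every shape. If a test fails, then $Z_\theta=\infty$ by §C.1 or Lemma 8. Otherwise, Lemma 9 gives

$$\sum_x\tilde p_\theta(x)(1+|x|)^\epsilon\le\sum_{r\ge1}2^{-\beta(r-1)^2}(Cr)^{Cr}.$$

The right side has a computable finite upper bound. Markov's inequality gives the stated tail bound. ∎

## D Proof of Proposition 1

Use letters $a_i,b_i$ of **class** $i$, for $1\le i\le k+2$. Put $N_i=|x|_{a_i}+|x|_{b_i}$ and $Y_i=|x|_{a_i}-|x|_{b_i}$. Let $\operatorname{inv}(x)$ count the pairs of positions in which a higher class precedes a lower one. The energy

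$$E(x)=|x|+\operatorname{inv}(x)+\sum_{i<k}(Y_i-N_{i+1})^2+Y_k^2+\sum_{i=k+1}^{k+2}\big(Y_i^2+(N_i-N_1)^2\big)$$

has order two and integer coefficients.

Fix the subsequence belonging to each class. The sum of $2^{-\operatorname{inv}}$ over their interleavings is a Gaussian multinomial coefficient. It lies between 1 and $\prod_{j\ge1}(1-2^{-j})^{-(k+2)}$. The factor $2^{-|x|}$ turns each class of given length into a simple random walk.

Write $Y(N)$ for the endpoint of an $N$-step walk, and define

$$F_1(N)=\mathbb E\,2^{-Y(N)^2},\qquad F_{i+1}(N)=\mathbb E\sum_{N'\ge0}2^{-(Y(N)-N')^2}F_i(N').$$

Standard binomial estimates give $F_1(N)\asymp(1+N)^{-1/2}$, and

$$\mathbb E(1+|Y(N)|)^{-\alpha}\asymp(1+N)^{-\alpha/2}\qquad(0<\alpha<1).$$

For integer $y$, the sum $\sum_{N'\ge0}2^{-(y-N')^2}(1+N')^{-\alpha}$ is $O((1+|y|)^{-\alpha})$. It is at least $(1+y)^{-\alpha}$ when $y\ge0$. By symmetry of the walk and induction, $F_i(N)\asymp(1+N)^{-2^{-i}}$.

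The total weight of the strings with $N_1=N$ is therefore comparable to

$$F_k(N)\Big(\sum_{N'\ge0}2^{-(N-N')^2}F_1(N')\Big)^2\asymp(1+N)^{-1-2^{-k}}.$$

This is summable, so the model is normalizable. Since $|x|\ge N_1$, the strings longer than $N$ have total weight at least $cN^{-2^{-k}}$. ∎
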